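\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Z}{\mathcal{Z}}

\title{Degree Alignment and Convergence Rates on Undirected Multiplex
Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence-rate bounds of Shiu and
Naghizadeh for opinion averaging on two undirected weighted layers without
loops or isolated nodes. We let the transition matrices act on row vectors
whose entries sum to zero. All layers preserve this one subspace, and on it
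the second largest eigenvalue modulus of a layer is an operator norm. The
upper bound for merged layers with equal degrees is then the triangle
inequality. The bound for switching layers follows by multiplying norms and
applying Cauchy--Schwarz. The proof has an explicit constant, and it replaces
the degree-mismatch factor by its square root. The resulting rate is attained
in examples in which each cycle spends an odd number of steps on the first
layer. When the first layer is primitive, one further identity yields the
stability bounds for both models.
\end{abstract}

\section{Introduction}\label{sec:intro}

People who exchange opinions usually do so over several networks, and someone
who is central in one of them may be marginal in another. It is natural to ask
how far such a mismatch can delay agreement. Shiu and Naghizadeh \cite{SN}
study this question for DeGroot averaging \cite{DeGroot}, viewed as best
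response in a coordination game \cite{GS}, on two layers with the same $N$
agents. In their \emph{merged} model the edge weights of the layers are
averaged, which gives a transition matrix $C$. In their \emph{switching} model
the agents apply the matrix $A$ of the first layer $k$ times, apply the matrix
$B$ of the second layer once, and repeat.

The central conclusion of \cite{SN} is that the alignment of the weighted
degrees $d^{(1)}_i$ and $d^{(2)}_i$ controls the speed of convergence. It is
stated there as two propositions, which together we call the \emph{main
theorem}. Write $\rho_2$ for the second largest eigenvalue modulus (SLEM) and
$\e(t)$ for the deviation from the consensus.
\begin{itemize}
\item[(M)] \cite[Prop.~III.3]{SN} One has $\rho_2(C)\ge 1/(N-1)$. If
$d^{(1)}=d^{(2)}$, then $\rho_2(C)\le\max\{\rho_2(A),\rho_2(B)\}$.
\item[(S)] \cite[Prop.~IV.3]{SN} Under switching,
\[
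\|\e(t)\|_{\max}\lesssim\rho_*^{\lfloor t/(k+1)\rfloor}\|\e(0)\|_\pi
\]
up to a constant depending on the network, where
$\rho_*=\kappa\,\rho_2(B)\rho_2(A)^k$ and
\begin{equation}\label{eq:kappa}
\kappa=\max_i\frac{d^{(1)}_i}{d^{(2)}_i}\cdot
       \max_i\frac{d^{(2)}_i}{d^{(1)}_i}\ \ge 1 .
\end{equation}
\end{itemize}

The difficulty lies in (S). A layer contracts the opinion vectors that have
mean zero with respect to its own degrees, but the other layer does not
preserve this condition. Moreover, $BA^k$ need not be reversible or even
diagonalizable, so its eigenvalues alone do not give the error bound.

We avoid both problems by following the weights that agents give to the
initial opinions, rather than the opinions. The difference of two weight
vectors has sum zero, a condition that does not involve the degrees. The
complete proof of the main theorem is in Appendices~\ref{app:lemma}--\ref{app:switch}.
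It uses the spectral theorem for a single layer, the Cauchy--Schwarz
inequality, and the existence of a stationary distribution. No result of
\cite{SN} is used.

\paragraph{The Main Takeaways}
On the zero-sum subspace, the three inequalities in (M) and (S) concern a
trace, the norm of a sum, and the norm of a product. The proof also gives
sharper bounds. With equal degrees, the maximum in (M) becomes a weighted
average. In (S), $\kappa$ becomes $\sqrt\kappa$, and for odd $k$ no smaller
function of $\kappa$ will do (Example~\ref{ex:sharp}). For completeness we also
derive the consensus and stability propositions of \cite{SN}. Neither these
nor the examples are needed for the main theorem.

\paragraph{Related Work}
Two lines of work are closest to ours: eigenvalue bounds for products of
reversible matrices, and norm bounds for time-varying averaging.

The proof of (S) in \cite{SN} belongs to the first. It quotes a bound on the
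SLEM of a product due to Hallak and Dalal \cite[Lemma~1, Prop.~8]{HD}. That
bound rests on Weyl's inequality between products of eigenvalues and of
singular values, and on submultiplicativity of the product of the two largest
singular values. The proof in \cite{SN} then bounds the error after $n$ cycles
by a constant times $\rho_2(BA^k)^n$, a step that can fail when there is a
Jordan block (Example~\ref{ex:jordan}). We need none of these three steps. For
(M) the saving is smaller. We keep the trace argument of \cite{SN}, and replace
its separate Courant--Fischer estimates for the two ends of the spectrum by one
triangle inequality.

In the second line, the closest work is that of Charron-Bost
\cite[Thm.~15]{CB}. For irreducible matrices with positive diagonals, she
bounds the asymptotic rate by comparing weighted norms on the quotient
$\mathbb R^N/\mathbb R\one$. The change of norm between steps, at the price of
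the square root of a ratio of stationary distributions, is already in that
proof. A similar square root occurs in Moumeni's bound for time-inhomogeneous
chains \cite[Thm.~1.8]{Mou}. Charron-Bost's argument can be adapted to prove
(S), and ours is dual to it. The adaptation has to introduce the quotient
norms, identify each with the norm on a layer-dependent orthogonal complement,
and then convert distance from the line $\mathbb R\one$ into distance from the
actual limit. On the zero-sum subspace the norms are explicit sums of squares,
so the first two steps disappear. The third is replaced by the exact identity
\eqref{eq:identity}, which also covers incomplete cycles.

The individual tools are classical. Norms of stochastic matrices on zero-sum
vectors are known as ergodicity coefficients \cite{RT}, and the norm we choose
is the $\chi^2$ norm of Markov chain theory \cite{Fill}. Our stability proof
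follows Seneta's use of ergodicity coefficients in perturbation bounds
\cite{Seneta}.

\section{Preliminaries: Single-layer Games}\label{sec:prelim}

\emph{a) The model:} A \emph{layer} on $N\ge2$ agents is a symmetric
nonnegative matrix $W=[w_{ij}]$ with zero diagonal and positive degrees
$d_i=\sum_jw_{ij}$. Agent $i$ pays $\frac12\sum_jw_{ij}(x_i-x_j)^2$.
Simultaneous best responses give
\[
\x(t+1)=A\x(t),\qquad A=D^{-1}W,\quad D=\operatorname{diag}(d_i),
\]
with $\x(0)\in[0,1]^N$. Opinions are columns, and probability distributions
are rows. The distribution $\pi_A(i)=d_i/\sum_jd_j$ is stationary, meaning
that $\pi_AA=\pi_A$. We assume connectivity only where we say so.

\emph{b) The zero-sum subspace:} Let
\[
\Z=\{z\in\mathbb R^{1\times N}: z\one=0\}.
\]
A stochastic matrix $P$ satisfies $P\one=\one$, so $z\mapsto zP$ maps $\Z$
into itself. The SLEM $\rho_2(P)$ is the largest modulus among the eigenvalues
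of $P$ after one copy of $1$ is removed.

\emph{c) Consensus:} Every stochastic matrix $P$ has a stationary distribution
$\mu$: take a limit point of the averages $\frac1n\sum_{j<n}pP^j$, for any
distribution $p$. Call $P$ \emph{primitive} if all entries of some power $P^m$
are at least some $\delta>0$. In that case
\begin{equation}\label{eq:primitive}
P^n\to\one\mu\qquad\text{and}\qquad\rho_2(P)<1 .
\end{equation}
The main theorem does not need this fact, but we recall the classical
Markov--Doeblin argument. For $z\in\Z$ we have $zP^m=z(P^m-\delta\one\one^T)$,
and the matrix in parentheses is nonnegative with row sums $1-N\delta$. Thus
$\sum_i|z_i|$ shrinks by this factor every $m$ steps, and $zP^n\to0$. Taking
$z=p-\mu$ gives the limit in \eqref{eq:primitive}, and
Lemma~\ref{lem:norm}(i) below gives the inequality.

\emph{d) Analyzing convergence:} For a column $\y$, a distribution $\pi$ and
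a row $z$, put
\[
\|\y\|_\pi^2=\sum_i\pi(i)\,y_i^2,\qquad
\|z\|_A^2=\sum_i\frac{z_i^2}{\pi_A(i)} .
\]
We write $\|\cdot\|_{\max}$ for the largest absolute value of an entry, and
$\pi_{\min}=\min_i\pi_A(i)$. The Cauchy--Schwarz inequality reads
\begin{equation}\label{eq:cs}
|z\y|\le\|z\|_A\,\|\y\|_{\pi_A}.
\end{equation}
The following standard lemma is our only spectral input.

\begin{lemma}\label{lem:norm}
(i) For a stochastic matrix $P$, the eigenvalues of $z\mapsto zP$ on $\Z$ are
those of $P$ with one copy of $1$ removed.

(ii) For the transition matrix $A$ of any layer,
\[
\rho_2(A)=\max_{0\ne z\in\Z}\frac{\|zA\|_A}{\|z\|_A}.
\]
\end{lemma}

In words, the norm depends on the layer, but the subspace does not.

\section{Merged Layers Opinion Dynamics}\label{sec:merged}

\subsection{Merged Layers Model}

Let $W_1,W_2$ be layers with degrees $d^{(1)},d^{(2)}$ and transition matrices
$A,B$. For $\alpha\in(0,1)$, the matrix $\alpha W_1+(1-\alpha)W_2$ is again a
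layer. Its degrees are $d^{(m)}=\alpha d^{(1)}+(1-\alpha)d^{(2)}$, and its
transition matrix is denoted by $C$. The symbols $\pi_B$, $\pi_C$,
$\|\cdot\|_B$ and $\|\cdot\|_C$ refer to the corresponding layers.

\subsection{Consensus}

We first record \cite[Props.~III.1, III.2]{SN}.

\begin{proposition}\label{prop:mcons}
If $A$ or $B$ is primitive, then so is $C$, and all merged opinions tend to
$\pi_C\x(0)$. This value lies between $\pi_A\x(0)$ and $\pi_B\x(0)$.
\end{proposition}

As in \cite{SN}, the reason is that merging keeps every edge and averages the
degrees.

\subsection{Convergence Rate}

The next statement contains part (M) of the main theorem.

\begin{theorem}\label{thm:merged}
For any two layers, $\rho_2(C)\ge1/(N-1)$. If $d^{(1)}=d^{(2)}$, then
\[
\rho_2(C)\le\alpha\rho_2(A)+(1-\alpha)\rho_2(B).
\]
\end{theorem}

\noindent\textit{Proof sketch.} The trace of $C$ on $\Z$ is $-1$. With equal
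degrees, all three SLEMs are values of the same operator norm. See
Appendix~\ref{app:merged}.

\noindent\textit{Intuitive interpretation.} Layers with equal degrees measure
disagreement in the same way, so any weight moved to the faster layer improves
the guarantee.

\subsection{Stability of Opinion Dynamics}

When $A$ is primitive, define
\begin{equation}\label{eq:L}
L=\frac{\sqrt{N/\pi_{\min}}}{1-\rho_2(A)},
\end{equation}
which depends only on the first layer.

\begin{proposition}\label{prop:mstab}
Let $A$ be primitive, and put $\theta_i=(1-\alpha)d^{(2)}_i/d^{(m)}_i$. Then
\[
|\pi_C\x(0)-\pi_A\x(0)|\le L\,\bigl(\max_i\theta_i\bigr)\,\|B-A\|_{\max}.
\]
\end{proposition}

We always have $\theta_i\le1$, and for fixed layers $\theta_i=O(1-\alpha)$ as
$\alpha\to1$. The bound therefore contains both
\cite[Props.~III.4, III.5]{SN}.

\section{Switching Layers Opinion Dynamics}\label{sec:switch}

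\subsection{Switching Layers Model}

Fix $k\ge1$, and let $P=BA^k$ be the matrix of one cycle. The switching
dynamics is
\begin{equation}\label{eq:dyn}
\x(t)=A^jP^n\x(0),\quad t=n(k+1)+j,\quad 0\le j\le k .
\end{equation}
Choose any stationary distribution $\mu$ of $P$, and set
\[
c=\mu\x(0),\qquad \e(t)=\x(t)-c\one .
\]
At the end of each cycle, $\mu\x(t)=\mu P^n\x(0)=c$. Hence, whenever consensus
is reached, its value is $c$ and $\e(t)$ is the error considered in \cite{SN}.

\subsection{Consensus}

The following is \cite[Prop.~IV.1]{SN}. A second sufficient condition is part
of Theorem~\ref{thm:switch}.

\begin{proposition}\label{prop:scons}
If $BA^k$ is primitive, then $\x(t)\to c\one$.
\end{proposition}

\subsection{Convergence Rate}

\begin{theorem}\label{thm:switch}
For any two layers, let $\kappa$ be as in \eqref{eq:kappa} and put
\[
r=\sqrt\kappa\,\rho_2(B)\,\rho_2(A)^k .
\]
Then $\rho_2(BA^k)\le r$, and for all $t\ge0$,
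\begin{equation}\label{eq:main}
\|\e(t)\|_{\max}\le\sqrt{\frac{2}{\pi_{\min}}}\;
r^{\lfloor t/(k+1)\rfloor}\,\|\e(0)\|_{\pi_A}.
\end{equation}
In particular, consensus is reached if $r<1$.
\end{theorem}

Since $r=\rho_*/\sqrt\kappa\le\rho_*$, this proves part (S) of the main
theorem. The weight $\pi$ in (S) may be any positive distribution, such as the
stationary distribution of a primitive $BA^k$. Only the constant changes,
because
$\|\y\|_{\pi_A}\le\|\y\|_{\max}\le\|\y\|_\pi/\sqrt{\min_i\pi(i)}$.

\noindent\textit{Proof sketch.} A cycle multiplies the norm of a zero-sum row
by at most $r$, and each entry of $\e(t)$ has the form $zP^n\e(0)$ with
$z\in\Z$. See Appendix~\ref{app:switch}.

\noindent\textit{Intuitive interpretation.} While a layer is active, it
contracts at its own rate in its own norm. The mismatch of degrees matters only
at the two switches in each cycle, which together cost at most $\sqrt\kappa$.

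Our first example shows that this cost can be incurred in full, for every
$\kappa\ge1$ and every odd $k$. The second shows why a bound on
$\rho_2(BA^k)$ alone does not give an error bound with the same rate.

\begin{example}\label{ex:sharp}
Fix $\sigma\ge1$ and an integer $q>\sigma+1/\sigma$, and put
$\varepsilon=1/q$. Let $u=(1,-1,0,0)^T$ and $v=(0,0,1,-1)^T$. For
$s\in\{1,\sigma\}$, let $g_s=(1,1,s^2,s^2)^T$ and
\[
V_s=\frac{g_sg_s^T}{2+2s^2}+\frac{\varepsilon s}{2}\,(uv^T+vu^T).
\]
This matrix is symmetric with row sums $g_s$, and it is positive because
$\varepsilon<s/(1+s^2)$. Its row normalization $Q_s$ has rank at most three
and satisfies
\[
Q_su=(\varepsilon/s)\,v,\qquad Q_sv=\varepsilon s\,u .
\]
The eigenvalues of $Q_s$ are thus $1,\varepsilon,-\varepsilon,0$.

To remove the loops, let $T=(\one\one^T-I)/q$ have size $q+1$. Its eigenvalues
are $1$ (once) and $-\varepsilon$. Take the layers $W_1=V_1\otimes T$ and
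$W_2=V_\sigma\otimes T$. Then $A=Q_1\otimes T$ and $B=Q_\sigma\otimes T$ are
primitive, $\rho_2(A)=\rho_2(B)=\varepsilon$, and $\kappa=\sigma^2$. For odd
$k$,
\[
BA^k(u\otimes\one)=\sigma\varepsilon^{k+1}(u\otimes\one)=r\,(u\otimes\one),
\]
and $r<1$. Starting from $\x(0)=\frac12(\one+u\otimes\one)$, the error after
$n$ cycles has max norm exactly $r^n/2$.
\end{example}

\begin{example}\label{ex:jordan}
In Example~\ref{ex:sharp} take $\sigma=k=1$ and $q=3$, and replace the second
layer by $Q'\otimes T$, where $Q'=Q_1+\frac\varepsilon2uu^T$. The matrix $Q'$
is positive, symmetric and stochastic, and
\[
Q'Q_1u=\varepsilon^2u,\qquad Q'Q_1v=\varepsilon^2(u+v).
\]
The eigenvalues of $Q'Q_1$ are $1,\varepsilon^2,\varepsilon^2,0$. Hence the
positive matrix $BA=Q'Q_1\otimes T^2$ has $\rho_2(BA)=\varepsilon^2$. However,
\[
(BA)^n(v\otimes\one)=\varepsilon^{2n}\,(v+nu)\otimes\one ,
\]
so the error from $\x(0)=\frac12(\one+v\otimes\one)$ is not
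$O(\rho_2(BA)^n)$. This affects an intermediate estimate in \cite{SN}.
Statement (S) itself holds, by Theorem~\ref{thm:switch}.
\end{example}

\subsection{Stability of Opinion Dynamics}

\begin{proposition}\label{prop:sstab}
Let $A$ be primitive, and let $L$ be as in \eqref{eq:L}. Then
\[
|c-\pi_A\x(0)|\le L\,\rho_2(A)^k\,\|B-A\|_{\max}.
\]
Consensus at $c$ is reached for all sufficiently large $k$. It is reached for
every $k$ if $\|B-A\|_{\max}$ is less than the smallest positive entry of $A$.
\end{proposition}

This one bound contains both \cite[Props.~IV.4, IV.5]{SN}.

\section{Conclusion}

We proved the convergence-rate bounds of \cite{SN} by restricting every
transition matrix to the row vectors of sum zero. The switching bound needed no
spectral analysis of the product $BA^k$, and it holds with $\sqrt\kappa$ in
place of $\kappa$. This factor is optimal for odd $k$. We have not determined
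the optimal factor for even $k$.

\appendices

\section{Proof of Lemma \ref{lem:norm}}\label{app:lemma}

\begin{proof}
(i) Extend a basis of $\Z$ by a distribution $p$. Since $pP-p\in\Z$, the map
$z\mapsto zP$ is block triangular in this basis. Its diagonal blocks are its
restriction to $\Z$ and the scalar $1$.

(ii) Up to a positive factor, $\|\cdot\|_A$ comes from the inner product
$\langle y,z\rangle=yD^{-1}z^T$ on rows. The expression
$\langle yA,z\rangle=yD^{-1}WD^{-1}z^T$ is symmetric in $y$ and $z$, so
$z\mapsto zA$ is self-adjoint on $\Z$. By the spectral theorem, its norm is the
largest modulus of its eigenvalues. By (i), this is $\rho_2(A)$.
\end{proof}

\section{Proof of Theorem \ref{thm:merged}}\label{app:merged}

\begin{proof}
The diagonal of $C$ is zero. After one eigenvalue $1$ is removed, the other
$N-1$ eigenvalues therefore sum to $-1$. Hence $1\le(N-1)\rho_2(C)$.

If $d^{(1)}=d^{(2)}$, then all three layers have the same degrees. Thus
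$C=\alpha A+(1-\alpha)B$, and the norms $\|\cdot\|_A$, $\|\cdot\|_B$,
$\|\cdot\|_C$ coincide. By Lemma~\ref{lem:norm}(ii), the upper bound is the
triangle inequality for the associated operator norm on $\Z$.
\end{proof}

\section{Proof of Theorem \ref{thm:switch}}\label{app:switch}

\begin{proof}
Put $a=\max_i\pi_A(i)/\pi_B(i)$ and $b=\max_i\pi_B(i)/\pi_A(i)$. The
normalizing constants cancel in the product, so $ab=\kappa$. Comparing the sums
term by term gives $\|z\|_B\le\sqrt a\,\|z\|_A$ and
$\|z\|_A\le\sqrt b\,\|z\|_B$. Both $A$ and $B$ preserve $\Z$, so for $z\in\Z$
Lemma~\ref{lem:norm}(ii) gives
\begin{align}
\|zBA^k\|_A&\le\rho_2(A)^k\sqrt b\,\|zB\|_B\notag\\
&\le\rho_2(A)^k\sqrt b\,\rho_2(B)\sqrt a\,\|z\|_A=r\|z\|_A .
\label{eq:cycle}
\end{align}
A spectral radius is at most an operator norm, so $\rho_2(P)\le r$ by
Lemma~\ref{lem:norm}(i).

Let $t=n(k+1)+j$ as in \eqref{eq:dyn}, and let $p$ be the $i$th row of $A^j$.
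Stochastic matrices fix $\one$, so $\e(t)=A^jP^n\e(0)$. Also
$\mu P^n\e(0)=\mu\e(0)=0$. Therefore
\begin{equation}\label{eq:identity}
e_i(t)=(p-\mu)P^n\e(0).
\end{equation}
Since $p$ and $\mu$ are distributions, $p-\mu\in\Z$ and
$\sum_l(p_l-\mu_l)^2\le\sum_l(p_l^2+\mu_l^2)\le2$. Now \eqref{eq:cs} and
\eqref{eq:cycle} give
\[
|e_i(t)|\le r^n\|p-\mu\|_A\|\e(0)\|_{\pi_A}
\le\sqrt{\frac2{\pi_{\min}}}\,r^n\|\e(0)\|_{\pi_A},
\]
which is \eqref{eq:main}.
\end{proof}

\section{Proof of Propositions \ref{prop:mcons} and \ref{prop:scons}}

\begin{proof}
The matrix $C$ is positive wherever $A$ or $B$ is. So if $A^m$ or $B^m$ is a
positive matrix, then so is $C^m$, and \eqref{eq:primitive} gives
$C^n\to\one\pi_C$. Normalizing $d^{(m)}=\alpha d^{(1)}+(1-\alpha)d^{(2)}$
expresses $\pi_C$ as a convex combination of $\pi_A$ and $\pi_B$. This proves
Proposition~\ref{prop:mcons}.

If $P=BA^k$ is primitive, then \eqref{eq:primitive} gives
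$A^jP^n\to A^j\one\mu=\one\mu$ for each $0\le j\le k$. By \eqref{eq:dyn}, this
proves Proposition~\ref{prop:scons}.
\end{proof}

\section{Proof of Propositions \ref{prop:mstab} and \ref{prop:sstab}}

\begin{proof}
Write $\rho=\rho_2(A)$, so that $\rho<1$ by \eqref{eq:primitive}. Let $Q$ be
stochastic, let $h\ge0$ be an integer, and let $\nu$ be a stationary
distribution of $QA^h$. The row $z=\nu-\pi_A\in\Z$ satisfies
\[
z=zA^{h+1}+\nu(Q-A)A^h .
\]
The row $\nu(Q-A)$ lies in $\Z$, and its entries have absolute value at most
$\|Q-A\|_{\max}$. By Lemma~\ref{lem:norm}(ii),
\[
\|z\|_A\le\rho\|z\|_A+\rho^h\sqrt{N/\pi_{\min}}\,\|Q-A\|_{\max}.
\]
Rearranging, and using \eqref{eq:cs} with $\|\x(0)\|_{\pi_A}\le1$, we obtain
\[
|\nu\x(0)-\pi_A\x(0)|\le L\rho^h\|Q-A\|_{\max}.
\]

For Proposition~\ref{prop:mstab}, take $(Q,h,\nu)=(C,0,\pi_C)$ and note that
$C_{ij}-A_{ij}=\theta_i(B_{ij}-A_{ij})$.

For the bound in Proposition~\ref{prop:sstab}, take $(Q,h,\nu)=(B,k,\mu)$. For
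large $k$ we have $r<1$, so Theorem~\ref{thm:switch} gives consensus. If
$\|B-A\|_{\max}$ is less than the smallest positive entry of $A$, then $B$ is
positive wherever $A$ is. Hence $BA^k$ is positive wherever the primitive matrix
$A^{k+1}$ is, and Proposition~\ref{prop:scons} applies.
\end{proof}

\end{document}
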